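# Quasi-Open-Loop Release Management by Poisson Thinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adelman and Mancini study a manager who releases features from a finite set, with deterministic development times, into an exogenous compound Poisson market. Each market shock multiplies revenue by a factor in $(0,1]$ that depends only on the size of the shock. They show that, without fixed costs and at almost every reachable market level, the value function factors and a policy that ignores the market is optimal. We give a short proof of this theorem at full strength. We read each revenue factor as the probability of surviving the shock. Poisson thinning then expresses the revenue of every policy as an average of the revenues of deterministic release sequences, and an average cannot exceed the best sequence. The same construction recovers their linear programming upper bound for positive fixed costs.

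*Key words:* release management; semi-Markov decision processes; quasi-open-loop policies; Poisson thinning

## 1. Introduction

A firm with a backlog of product features must decide how to bundle them and in what order to ship the bundles. Development takes time, and meanwhile the market may turn against the product. One would expect the firm to gain by watching the market and revising its plan. The main theorem of Adelman and Mancini (2014), hereafter AM, identifies a setting in which it gains nothing. Suppose that there are no fixed costs, that development times are deterministic, and that exogenous Poisson shocks scale the revenue of every version of the product by the same size-dependent factor. Then a release sequence fixed in advance is optimal, and it can be computed in a static market with a modified discount rate. The goal of this paper is a direct proof of that theorem, which comprises Theorems 2 and 3 of AM.

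Our proof replaces a shock that leaves a fraction $\vartheta$ of revenue by a lottery. With probability $\vartheta$ the shock is harmless, and otherwise it ends all revenue. Decisions now matter only until the first fatal shock, and until then the manager has seen only harmless shocks. Because the harmless and fatal shocks are independent, her observations say nothing about when revenue will end. They serve only as a randomizing device, and randomizing among release sequences cannot beat the best one. The modified discount rate is the original rate plus the arrival rate of fatal shocks.

We review related work in §2, and give the model and assumptions in §3 and §4. Section 5 proves the theorem. In §6 we apply the same construction to fixed costs, and §7 concludes.

## 2. Literature Review

The model and the theorem are due to AM. Their proof first establishes optimality equations on an uncountable state space by a contraction argument. It then imports a formula for the inter-epoch reward and the scaling law of the value function from a companion paper, later published as Adelman and Mancini (2016). Finally, it inserts these into the optimality equations and sums a Poisson series. The central step, that the value function scales with the market, is Theorem 4 of the companion paper. We describe that paper from its abstract and from AM's citations of it. It treats more general processes, which we do not consider.

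Our argument uses no result from either paper. It evaluates each policy directly, so it needs no optimality equation for the stochastic problem, no fixed-point theorem, and no value iteration. It also needs no martingales or optional stopping.

The ingredients are classical. Discounting is equivalent to termination at an independent random time (Puterman (2005), Shwartz (2001)). Shocks that are survived with given probabilities are standard in reliability theory (Esary et al. (1973)). The closest idea comes from credit risk, where fractional losses add the mean loss rate to the discount rate (Duffie and Singleton (1999)), and Lando (1998, 2004) interprets this as a thinning of the default process. Passing to the harmless shocks can also be viewed as an elementary change of numéraire (Geman et al. (1995)). Our contribution is to apply this idea to an arbitrary adaptive release policy, by running the policy on the harmless shocks alone.

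## 3. Semi-Markov Decision Process Formulation

### 3.1. Description

The product initially consists of a nonempty set of features $F_I^0$, and a finite set $F_A^0$ is available for development. A state is a pair $(x,F_A)$, where $x\ge x_0>0$ is the market intensity and $F_A\subseteq F_A^0$ is the set of undeveloped features. The current product is then $F_I:=F_I^0\cup(F_A^0\setminus F_A)$.

At a decision epoch the manager selects a bundle $\phi\subseteq F_A$, paying a fixed cost $c\ge0$ if $\phi\neq\emptyset$. The bundle joins the product after time $\tau(\phi)$, and the next epoch occurs at that moment. Selecting $\emptyset$ means waiting. A product $F$ earns revenue at rate $g(x,F)$ when the intensity is $x$, and cash flows are discounted at rate $\beta>0$.

A *release sequence from* $F_A$ is an infinite sequence $\Phi=(\phi_1,\phi_2,\dots)$ of pairwise disjoint, possibly empty, subsets of $F_A$. Its epochs are $T_0:=0$ and $T_n:=\tau(\phi_1)+\dots+\tau(\phi_n)$, and its product at time $t$ is
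$$F^\Phi(t):=F_I\cup\phi_1\cup\dots\cup\phi_{n-1},\qquad T_{n-1}\le t<T_n .$$

### 3.2. Policies and Values

Starting from $x$, the intensity at time $t$ is $X(t):=x\,\xi_1\cdots\xi_{N_t}$, where $N$ counts the shocks and $\xi_i\ge1$ is the size of the $i$th shock. AM restart the market at each epoch. Under Assumption 3 below, this is equivalent to running a single market in calendar time, as we do.

A *policy* $\pi$ selects each bundle as a measurable function of the initial state, a random seed independent of the market, and the times and sizes of the shocks so far. This class includes all randomized and history-dependent policies. A policy generates a random release sequence $\Phi$, and its expected revenue and value are
$$R^\pi(x,F_A):=E\int_0^\infty e^{-\beta t}g\big(X(t),F^\Phi(t)\big)\,dt,$$
$$V^\pi(x,F_A):=R^\pi(x,F_A)-c\,E\sum_{n\ge1}e^{-\beta T_{n-1}}1_{\{\phi_n\ne\emptyset\}} .$$
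The value function is $V^*:=\sup_\pi V^\pi$. A stationary deterministic policy is *quasi-open-loop* if its action depends only on $F_A$.

## 4. Assumptions

The four assumptions below are in force throughout, and all of them hold in the model of AM.

### 4.1. Development Times and Revenues

**Assumption 1.** *There is a $w>0$ such that $w\le\tau(\phi)<\infty$ for all $\phi\subseteq F_A^0$.*

**Assumption 2.** *The function $g$ is measurable, bounded and nonnegative, and $g(x_0,F)>0$ for every nonempty product $F$.*

AM obtain this positivity from their Assumptions 3 and 5. Our proof of the theorem does not need their monotonicity conditions.

### 4.2. The Market Intensity Process

**Assumption 3.** *The process $N$ is Poisson with rate $\lambda\in(0,\infty)$, and $(\xi_i)_{i\ge1}$ is an i.i.d. sequence in $[1,\infty)$ independent of $N$. Neither is affected by the initial state or by the manager's actions.*

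This is the exogenous compound Poisson market of AM's Assumptions 6, 9 and 10. As in their proof, independence is understood jointly.

### 4.3. Multiplicative Separability

**Assumption 4.** *There is a measurable function $\vartheta^*:[1,\infty)\to(0,1]$ such that, almost surely,*
$$g(x_0\xi_1\cdots\xi_k,F)=g(x_0,F)\prod_{i=1}^k\vartheta^*(\xi_i)\qquad\text{for all }k\ge0\text{ and all }F. \tag{1}$$

Following AM, we define
$$\zeta^*:=E[\vartheta^*(\xi_1)],\qquad \gamma^*:=\beta+\lambda(1-\zeta^*),\qquad X_j:=x_0\xi_1\cdots\xi_j .$$

Condition (1) is imposed only at $x_0$, but it carries over to later intensity levels. Call a level $x$ *regular* if there is a constant $m>0$ such that, almost surely,
$$g(x\,\xi_1\cdots\xi_k,F)=m\,g(x_0,F)\prod_{i=1}^k\vartheta^*(\xi_i)\qquad\text{for all }k\ge0\text{ and all }F. \tag{2}$$
The case $k=0$ gives $g(x,F)=m\,g(x_0,F)$.

*Each $X_j$ is regular with probability one.* Indeed, by Fubini's theorem, for almost every value of $(\xi_1,\dots,\xi_j)$ condition (1) holds for almost every continuation $(\xi_{j+1},\xi_{j+2},\dots)$. The continuation has the same law as the original sequence, so (2) holds with $x=X_j$ and $m=\prod_{i\le j}\vartheta^*(\xi_i)$.

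## 5. The Case with No Fixed Costs

We compare the stochastic problem with a static market at level $x_0$ and discount rate $\gamma^*$. In that market a release sequence earns
$$\Upsilon(\Phi):=\int_0^\infty e^{-\gamma^*t}g\big(x_0,F^\Phi(t)\big)\,dt .$$

### 5.1. Policies as Lotteries over Release Sequences

We use one textbook fact, the *thinning theorem* (Last and Penrose (2017), Chapter 5). If each point $y$ of a Poisson process with $\sigma$-finite intensity measure $\mu$ is retained independently with measurable probability $p(y)$, then the retained and discarded points form independent Poisson processes with intensity measures $p\,d\mu$ and $(1-p)\,d\mu$.

**Proposition 1.** *Let $x$ be regular with constant $m$. For every policy $\pi$ and every $F_A\subseteq F_A^0$, there is a random release sequence $\Phi'$ from $F_A$ such that*
$$R^\pi(x,F_A)=m\,E[\Upsilon(\Phi')].$$
*If $\pi$ is quasi-open-loop, then $\Phi'$ is the deterministic sequence that $\pi$ prescribes.*

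*Proof.* Given the market and the seed, label the shocks independently, calling the $i$th shock *harmless* with probability $\vartheta^*(\xi_i)$ and *fatal* otherwise. The manager does not see the labels. Let $K\le\infty$ be the time of the first fatal shock, so that
$$P(K>t\mid\text{market, seed})=\prod_{i=1}^{N_t}\vartheta^*(\xi_i). \tag{3}$$

The (time, size) pairs of the shocks form a Poisson process whose intensity measure is $\lambda\,dt$ times the law of $\xi_1$. By the thinning theorem, the fatal shocks arrive at rate $\lambda(1-\zeta^*)$, independently of the harmless shocks and the seed.

Let $\Phi$ be the sequence that $\pi$ generates. Let $\Phi'$ be the sequence it generates, from the same state and seed, when the fatal shocks are deleted from the market. Then $\Phi'$ is independent of $K$. Moreover, $F^\Phi(t)=F^{\Phi'}(t)$ on $\{K>t\}$, because the two runs observe the same shocks up to time $t$. Hence
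$$
\begin{aligned}
E\,g\big(X(t),F^\Phi(t)\big)
&=m\,E\Big[g\big(x_0,F^\Phi(t)\big)\prod_{i=1}^{N_t}\vartheta^*(\xi_i)\Big]&&\text{by (2)}\\
&=m\,E\Big[g\big(x_0,F^\Phi(t)\big)\,1_{\{K>t\}}\Big]&&\text{by (3)}\\
&=m\,E\Big[g\big(x_0,F^{\Phi'}(t)\big)\,1_{\{K>t\}}\Big]&&\text{since the runs agree}\\
&=m\,e^{-\lambda(1-\zeta^*)t}\,E\,g\big(x_0,F^{\Phi'}(t)\big)&&\text{by independence.}
\end{aligned}
$$
Multiply by $e^{-\beta t}$ and integrate over $t$, using Tonelli's theorem. The last assertion holds because a quasi-open-loop policy ignores the shocks. $\square$

### 5.2. The Optionality Multipliers

It remains to maximize $\Upsilon$, which is a routine deterministic problem. The *optionality multipliers* of AM are defined by the equations
$$\Lambda(F_A)=\max_{\phi\subseteq F_A}\left\{1-e^{-\gamma^*\tau(\phi)}+e^{-\gamma^*\tau(\phi)}\,\frac{g(x_0,F_I\cup\phi)}{g(x_0,F_I)}\,\Lambda(F_A\setminus\phi)\right\},\qquad F_A\subseteq F_A^0. \tag{4}$$

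**Proposition 2.** *Equations (4) have a unique real solution $\Lambda^*$. Every release sequence $\Phi$ from $F_A$ satisfies*
$$\Upsilon(\Phi)\le \frac{g(x_0,F_I)}{\gamma^*}\,\Lambda^*(F_A),$$
*with equality if each of its bundles attains the maximum in (4) for the set of features then available.*

*Proof.* Substituting $W(F_A):=g(x_0,F_I)\Lambda(F_A)/\gamma^*$ turns (4) into the following equations, which have the same maximizers:
$$W(F_A)=\max_{\phi\subseteq F_A}\left\{\int_0^{\tau(\phi)}e^{-\gamma^*t}g(x_0,F_I)\,dt+e^{-\gamma^*\tau(\phi)}\,W(F_A\setminus\phi)\right\}. \tag{5}$$
A sequence from $F_A$ consists of a first bundle $\phi$ followed by an arbitrary sequence from $F_A\setminus\phi$. Thus the supremum of $\Upsilon$ over sequences from $F_A$, which is finite, solves (5).

Conversely, let $W$ be any real solution. Applying (5) $n$ times along a sequence $\Phi$ gives
$$W(F_A)\ge\int_0^{T_n}e^{-\gamma^*t}g\big(x_0,F^\Phi(t)\big)\,dt+e^{-\gamma^*T_n}\,W\big(F_A\setminus(\phi_1\cup\dots\cup\phi_n)\big),$$
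with equality if every bundle is a maximizer. The last term tends to zero, since $T_n\ge nw$ and $W$ takes finitely many values. So $W(F_A)\ge\Upsilon(\Phi)$, with equality along maximizers. In particular $W(F_A)=\max_\Phi\Upsilon(\Phi)$, which proves uniqueness. $\square$

### 5.3. Value Function Decomposition and Quasi-Open-Loop Optimality

The two propositions give both parts of the main theorem at once.

**Theorem 1** (AM, Theorems 2 and 3). *Suppose that Assumptions 1–4 hold and $c=0$. Let $\Lambda^*$ solve (4), and let $\bar\pi$ be any quasi-open-loop policy that selects a maximizer in (4) at each $F_A$. Then, with probability one,*
$$V^*(X_j,F_A)=V^{\bar\pi}(X_j,F_A)=\frac{g(X_j,F_I)}{\gamma^*}\,\Lambda^*(F_A)\qquad\text{for all }j\ge0\text{ and all }F_A\subseteq F_A^0 .$$

*Proof.* Let $x$ be regular with constant $m$. By Propositions 1 and 2, every policy $\pi$ satisfies
$$V^\pi(x,F_A)=m\,E[\Upsilon(\Phi')]\le m\,\frac{g(x_0,F_I)}{\gamma^*}\,\Lambda^*(F_A)=\frac{g(x,F_I)}{\gamma^*}\,\Lambda^*(F_A),$$
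and equality holds for $\pi=\bar\pi$. By §4.3, all of the $X_j$ are regular with probability one. $\square$

## 6. The Case with Fixed Costs

When $c>0$, AM bound the optimal value by a finite linear program, which they derive from an infinite-dimensional one (their Propositions 12–15). In our construction, this bound comes from forgiving all costs incurred after the first fatal shock.

**Proposition 3.** *Let $c\ge0$, and let $W$ be a real function such that, for all $\phi\subseteq F_A\subseteq F_A^0$,*
$$W(F_A)\ge-c\,1_{\{\phi\ne\emptyset\}}+\frac{1-e^{-\gamma^*\tau(\phi)}}{\gamma^*}\,g(x_0,F_I)+e^{-\gamma^*\tau(\phi)}\,W(F_A\setminus\phi). \tag{6}$$
*Then $V^*(x_0,F_A)\le W(F_A)$ for all $F_A\subseteq F_A^0$.*

*Proof.* Fix a policy $\pi$ and apply the construction of Proposition 1 with $x=x_0$ and $m=1$. Write $\phi_n'$ and $T_n'$ for the bundles and epochs of $\Phi'$. On $\{K>T'_{n-1}\}$ we have $T_{n-1}=T'_{n-1}$ and $\phi_n=\phi'_n$. Since $K$ is independent of $\Phi'$,
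$$E\big[e^{-\beta T_{n-1}}1_{\{\phi_n\ne\emptyset\}}\big]\ge E\big[e^{-\beta T'_{n-1}}1_{\{\phi'_n\ne\emptyset\}}1_{\{K>T'_{n-1}\}}\big]=E\big[e^{-\gamma^*T'_{n-1}}1_{\{\phi'_n\ne\emptyset\}}\big].$$
Therefore
$$V^\pi(x_0,F_A)\le E\Big[\Upsilon(\Phi')-c\sum_{n\ge1}e^{-\gamma^*T'_{n-1}}1_{\{\phi'_n\ne\emptyset\}}\Big].$$
Iterating (6) along $\Phi'$, as in the proof of Proposition 2, shows that the quantity in brackets never exceeds $W(F_A)$. $\square$

With $W(F_A)=g(x_0,F_I)\Theta(F_A)/\gamma^*$, the inequalities (6) are the constraints of AM's finite program. Minimizing $W(F_A^0)$ subject to them gives their bound.

## 7. Conclusion

The proof shows what each hypothesis contributes. Multiplicative separability turns revenue losses into survival probabilities that are common to all products. The compound Poisson structure makes the time of failure exponential and independent of the harmless shocks. The absence of fixed costs ensures that no cash flow outlives that time. When $c>0$, costs do outlive it, and the construction yields an upper bound in place of an identity.
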